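\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{One Sparse Graph Preserves All Bounded Attention Networks,\\ with an Optimal Number of Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsification replaces a graph by a reweighted subgraph before a graph neural network (GNN) is trained on it. When the propagation operator is fixed, spectral approximation is known to preserve the embeddings. Attention networks compute their operator from features and weights, which come after the sparse graph and may depend on it. We ask how many edges one fixed subgraph needs in order to reproduce attention for all features and all weights at once.

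We determine this number up to absolute constants. Every weighted graph on $n$ nodes has a reweighted subgraph with $O(n(1+B)e^{2B}/\varepsilon^2)$ edges on which every softmax head with query--key norm product at most $B$ and values in the unit ball has root-mean-square error at most $\varepsilon$, in every dimension. Some graphs need that many edges. For the complete graph, which is the case of transformers, the answer is $\Theta(ne^{2B}/\varepsilon^2)$. If no attention weight exceeds $\kappa$ times the normalized edge weight, where $2\le\kappa\le e^B$, the answer is $\Theta(n(1+B)^2\kappa/\varepsilon^2)$. Plain neighbor sampling attains all three bounds. The last two lower bounds hold even if each node may apply an arbitrary function to the keys and values it reads.

It follows that a single linear-size graph preserves the embeddings, Gram matrices and gradients of multilayer attention networks, uniformly over inputs and bounded weights.
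\end{abstract}

\section{Introduction}

Attention is the propagation rule of graph attention networks \citep{gat,gatv2} and of transformers \citep{vaswani}. A layer evaluates one score per edge, so its cost is quadratic on dense graphs. A common remedy is to choose a sparse graph once and keep it throughout training and inference. Random masks \citep{bigbird}, expander masks \citep{exphormer} and effective-resistance sampling \citep{fastgat} are all used in this way.

For a fixed graph operator, this practice has a firm basis. Every undirected graph with Laplacian $L$ has a reweighted subgraph with $O(n/\varepsilon^2)$ edges whose Laplacian satisfies
\begin{equation}\label{eq:spectral}
(1-\varepsilon)L\preceq\wt L\preceq(1+\varepsilon)L
\end{equation}
\citep{bss}. \citet{source} showed that \eqref{eq:spectral} preserves the representation geometry and finite-time training of polynomial-filter GNNs, and noted that feature-dependent operators such as attention lie outside that analysis. The obstacle is the order of choices. The attention matrix changes with the layer, the input and the training step. From the second layer on, it also depends on the sparsifier itself. A guarantee for one attention matrix, fixed before the edges are sampled, does not apply.

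This leads to our question: \emph{how many edges must a graph keep so that every attention network computes nearly the same thing on it?} We consider softmax heads whose scores $\ip{q_u}{k_v}$ satisfy $\|q_u\|\|k_v\|\le B$ and whose values lie in the unit ball. The dimension is unrestricted, and queries, keys and values may be chosen with full knowledge of the sparse graph. Table~\ref{tab:main} gives the answer.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Graph & Heads to be preserved & Optimal average degree\\
\midrule
worst case & norm product $\le B$ & $\Theta\bigl((1+B)e^{2B}/\varepsilon^2\bigr)$\\
complete & norm product $\le B$ & $\Theta\bigl(e^{2B}/\varepsilon^2\bigr)$\\
worst case, or complete & norm product $\le B$, peak $\le\kappa$, $\ 2\le\kappa\le e^B$ & $\Theta\bigl((1+B)^2\kappa/\varepsilon^2\bigr)$\\
\bottomrule
\end{tabular}
\caption{Edges per node needed for root-mean-square error $\varepsilon$. The peak is the largest ratio of an attention weight to the normalized edge weight. Upper bounds hold for all $n$. Lower bounds hold for $\varepsilon$ below an absolute constant and sufficiently large graphs.}
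\label{tab:main}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item One independent sample of the edges of any weighted graph, directed or not, preserves all attention heads simultaneously at the rates of Table~\ref{tab:main} (Theorem~\ref{thm:main}). Neither the width nor $\log n$ appears.
\item All three rates are optimal (Theorems~\ref{thm:lower} and~\ref{thm:mask}). On the complete graph, no other way of processing the retained keys and values improves them.
\item Every spectral sparsifier also preserves attention, with worst-case error of order $e^{2B}\varepsilon$ (Proposition~\ref{prop:spectral}). Relying on \eqref{eq:spectral} alone therefore nearly squares the dependence of the degree on $B$.
\item Stability of embeddings, geometry and training extends to attention networks (Theorems~\ref{thm:multi} and~\ref{thm:train}).
\end{itemize}

\paragraph{Relation to prior work.}
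The closest guarantees for graph attention concern a given attention matrix. The bound of \citet{fastgat} assumes that the sparsifier is recomputed in each layer from the attention coefficients; their variant that sparsifies only once is supported by experiments. \citet{spex} approximate a given attention matrix in operator norm by sampling $O(n\log n/\varepsilon^2)$ entries according to estimates of it. The universality theorems for fixed masks \citep{bigbird,exphormer} allow new weights and more layers, so they do not bound the error of a given network.

A second line of work samples or selects keys for a given input \citep{hyper,bohbot}. \citet{lak} construct nearly optimal attention coresets. \citet{cohen} improves their size and gives a sampling bound $O(e^{2\rho}/\varepsilon^2)$, where $\rho$ is the query radius times the centered key radius. Coresets control every query separately, but they are valid only for the keys and values they were built for. Our graph is fixed before the keys and values, and then an average over nodes is unavoidable (Section~\ref{sec:setup}).

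Our proofs combine several known ideas. We use Grothendieck's inequality to pass to sign matrices, as \citet{ss05} did for matrix completion. We average a weighted union bound, as in PAC-Bayesian analysis \citep{mcallester}, starting from a self-normalized inequality of the kind proved by \citet{delyon}. Our estimators of $e^s$ use the Poisson estimator \citep{wagner,beskos}, random hyperplanes \citep{gw,charikar} and randomized debiasing \citep{rg}. They are related to random features for exponential kernels \citep{kk,performer} and to hashing-based kernel estimators \citep{cs}. The new step is to build exactly unbiased estimators that use few \emph{bits per node}, and to show that bits times second moment bounds the degree of a sparsifier.

\section{Preliminaries and Main Results}

\subsection{Setup and Notation}\label{sec:setup}

A graph $G$ on $V=[n]$ has weights $w_{uv}\ge0$ and degrees $d_u=\sum_vw_{uv}>0$. Put $P_{uv}=w_{uv}/d_u$. An \emph{arc} is a pair $(u,v)$ with $w_{uv}>0$, and an undirected edge counts as two arcs. The \emph{complete graph} has $w_{uv}=1$ for all $u,v$, including $u=v$. A \emph{sparsifier} $\wt G$ has nonnegative weights $\wt w$ supported on the arcs of $G$. For a positive probability vector $\pi$ and a family $Y=(Y_u)_{u\in V}$, let $\|Y\|_\pi^2=\sum_u\pi_u\|Y_u\|^2$. For uniform $\pi$ this is $\|Y\|_F^2/n$. The letters $c,C$ denote positive absolute constants.

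A \emph{head} $(s,x)$ consists of a score matrix $s\in\R^{n\times n}$ and values $x_v$ in the unit ball of a Euclidean space. Its output on $G$ is
\[
A_u=\sum_v\alpha_{uv}x_v,\qquad
\alpha_{uv}=\frac{P_{uv}e^{s_{uv}}}{\nu_u},\qquad
\nu_u=\sum_vP_{uv}e^{s_{uv}}.
\]
The output $\wt A_u$ on $\wt G$ is defined in the same way from $\wt w$, with $\wt A_u=0$ if no arc leaves $u$. The \emph{scale} of the head and its \emph{peak} at $u$ are
\[
\gamma(s)=\min\Bigl\{\max_u\|q_u\|\cdot\max_v\|k_v\| : s_{uv}=\ip{q_u}{k_v}\text{ for all }u,v\Bigr\},
\qquad
\kappa_u=\max_{v:\,w_{uv}>0}\frac{\alpha_{uv}}{P_{uv}}.
\]
The scale is the usual factorization norm, also called the max-norm. It satisfies $|s_{uv}|\le\gamma(s)$, so $1\le\kappa_u\le e^{2\gamma(s)}$. The scores of GAT and GATv2 also have scale bounded independently of the width (Lemma~\ref{lem:gat}). Causal masks and fixed positional biases can be absorbed into $w$.

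We call $\wt G$ a \emph{$(B,\varepsilon)$-attention sparsifier} for $\pi$ if
\[
\|A-\wt A\|_\pi\le\varepsilon\qquad\text{for every head with }\gamma(s)\le B.
\]
The average over nodes cannot be replaced by a maximum. In the complete graph, suppose $u$ keeps at most $D$ arcs. Give value $0$ to their endpoints and value $1$ to all other nodes. The error at $u$ is then at least $1-D/n$, already for $s=0$.

\paragraph{Sampling.}
Partition the arcs into groups, each a single arc or a pair of opposite arcs. Keep the groups independently. Let $p_{uv}>0$ be the probability of keeping $(u,v)$, and give a kept arc weight $w_{uv}/p_{uv}$. The scheme has \emph{budgets} $D_u>0$ if
\begin{equation}\label{eq:budget}
p_{uv}\ge\min\{1,D_uP_{uv}\}\qquad\text{for every arc.}
\end{equation}
Equality gives an independent form of neighbor sampling \citep{sage}. On a loopless undirected graph, the independent form of effective-resistance sampling \citep{ss11} takes $p_{uv}=\min\{1,Dw_{uv}R^{\mathrm{eff}}_{uv}\}$. It has budgets $D_u=D$, because $R^{\mathrm{eff}}_{uv}\ge1/d_u$.

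\subsection{Propagation Stability}

Our main result controls all heads on one sample.

\begin{theorem}[Uniform attention stability]\label{thm:main}
Let $\wt G$ be sampled from any graph $G$ with budgets $D_u$. With probability at least $1-e^{-n}$, every head $(s,x)$, in every dimension, satisfies the following with $B=\gamma(s)$:
\begin{align}
\frac1n\sum_uD_u\|A_u-\wt A_u\|^2&\le C(1+B)e^{2B},\label{eq:a}\\
\frac1n\sum_u\frac{D_u}{\kappa_u}\|A_u-\wt A_u\|^2&\le C(1+B)^2,\label{eq:b}\\
\frac1n\sum_uD_u\|A_u-\wt A_u\|^2&\le Ce^{2B}\qquad\text{if $G$ is the complete graph.}\label{eq:c}
\end{align}
In \eqref{eq:b}, $\kappa_u$ may be replaced by the maximum of $1$ and the ratios $\alpha_{uv}/P_{uv}$ over arcs with $p_{uv}<1$.
\end{theorem}

The last sentence means that sharp attention on arcs that are always kept, such as a local window or global tokens, does not count toward the peak. For a head fixed before sampling, a variance computation gives $\E\|A_u-\wt A_u\|^2\le4\kappa_u/D_u$. By \eqref{eq:b}, letting the head depend on the sample costs a factor $O((1+B)^2)$, however wide the head is.

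The proof is in Appendix~\ref{app:main}. It writes the matrix $(e^{s_{uv}})$ exactly as an average of matrices that are described by a few signs per node. A union bound handles those matrices, and the resulting inequality is linear, so it survives averaging. One representation uses $O((1+B)^2)$ signs and has constant relative variance, which gives \eqref{eq:b}. A second uses $O(1+B)$ signs and gives \eqref{eq:a}. On the complete graph, all queries with a small normalizer lie near one point, and recentering there gives \eqref{eq:c}.

\begin{corollary}[Linear-size attention sparsifiers]\label{cor:size}
For every graph, every $\pi$, and all $B\ge0$ and $\varepsilon>0$, there is a $(B,\varepsilon)$-attention sparsifier with at most $Cn(1+B)e^{2B}/\varepsilon^2$ arcs. For the complete graph, $Cne^{2B}/\varepsilon^2$ arcs suffice. If only heads with $\max_u\kappa_u\le\kappa$ must be preserved, $Cn(1+B)^2\kappa/\varepsilon^2$ arcs suffice for every graph. The sparsifier can be taken undirected when $G$ is.
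\end{corollary}

\subsection{Optimality}

Both lower bounds use uniform $\pi$. The first shows that the factor $1+B$ in \eqref{eq:a} is needed, for any choice of subgraph and weights.

\begin{theorem}[Lower bound for general graphs]\label{thm:lower}
For all $B\ge0$ and $D\ge1$ there is a regular unweighted undirected graph with the following property. For every sparsifier with at most $nD$ arcs, some head of scale at most $B$ has
\[
\|A-\wt A\|_\pi\ge c\min\Bigl\{1,\sqrt{(1+B)e^{2B}/D}\Bigr\}.
\]
For $B\le30$, any complete graph with $n\ge4D$ has this property.
\end{theorem}

The second bound also covers methods that clip, debias or otherwise replace the softmax.

\begin{theorem}[Lower bound for static masks]\label{thm:mask}
Let $2\le\kappa\le e^{2B}$ and $D\ge1$, and let $G$ be the complete graph with $n\ge\max\{16D,(1+B)^2\kappa\}$. Fix sets $S_u\subseteq V$ with $\sum_u|S_u|\le nD$. Let $\widehat A_u$ be an arbitrary function of $q_u$ and $(k_v,x_v)_{v\in S_u}$, which may depend on $u$. Then there are queries and keys of norm at most $\sqrt B$ and values in $[-1,1]$ such that $\max_u\kappa_u\le\kappa$ and
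\[
\|A-\widehat A\|_\pi\ge c\min\Bigl\{1,\bigl(1+B-\tfrac12\ln\kappa\bigr)\sqrt{\kappa/D}\Bigr\}.
\]
\end{theorem}

Together with Corollary~\ref{cor:size}, these theorems prove Table~\ref{tab:main}. The first row uses Theorem~\ref{thm:lower}. The second uses Theorem~\ref{thm:mask} with $\kappa=e^{2B}$ when $B>30$, and Theorem~\ref{thm:lower} otherwise. The third uses Theorem~\ref{thm:mask}, since $\frac12\ln\kappa\le B/2$. The proofs are in Appendices~\ref{app:lower} and~\ref{app:mask}.

We can also say how much the spectral condition gives on its own.

\begin{proposition}[Spectral sparsifiers]\label{prop:spectral}
Let $G$ and its sparsifier $\wt G$ be undirected and loopless, with combinatorial Laplacians satisfying \eqref{eq:spectral}, and let $\pi_u\propto d_u$. Then $\wt G$ is a $(B,6e^{2B}\varepsilon)$-attention sparsifier for every $B$. Conversely, for all $B\ge0$ and $\varepsilon\in(0,1)$, some such pair has error $\frac23\min\{1,e^{2B}\varepsilon\}$ on a head of scale $B$.
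\end{proposition}

Used as a black box, the theorem of \citet{bss} thus gives degree $O(e^{4B}/\varepsilon^2)$ for attention error $\varepsilon$. The proof is in Appendix~\ref{app:spectral}.

\subsection{Representation Stability and Geometry}

Because Theorem~\ref{thm:main} is uniform, it applies to features computed on the sparse graph. This allows the layerwise argument of \citet{source} to be run for attention. Consider a $K$-layer network
\[
H^{(0)}=X,\quad
s^{(j)}_{uv}=\mathsf S_j(H^{(j)}_u,H^{(j)}_v),\quad
x^{(j)}_v=\mathsf V_j(H^{(j)}_v),\quad
H^{(j+1)}_u=\mathsf U_j\bigl(H^{(j)}_u,A_u(s^{(j)},x^{(j)})\bigr).
\]
The rows of $X$ lie in a set $\mathcal H_0$, and $\mathsf U_j$ maps $\mathcal H_j\times\{\text{unit ball}\}$ into a set $\mathcal H_{j+1}$. The maps $\mathsf U_j$ can contain residual connections and feedforward blocks. Several heads in one layer can be written as consecutive layers that store their outputs in separate coordinates. Let $Z=H^{(K)}$, and let $\wt Z$ be the output of the same network on $\wt G$. We assume the following.

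\smallskip\noindent\textbf{(A1) Bounded heads.} For all features in $\mathcal H_j$, we have $\gamma(s^{(j)})\le B$ and $\|x^{(j)}_v\|\le1$.

\smallskip\noindent\textbf{(A2) Lipschitz maps.} $\mathsf S_j,\mathsf V_j,\mathsf U_j$ are $\Lambda$-Lipschitz in each argument.

\smallskip\noindent\textbf{(A3) Bounded operator.} $\|Ph\|_\pi\le B_P\|h\|_\pi$ for all $h\in\R^n$.

\smallskip
For undirected graphs with $\pi_u\propto d_u$, (A3) holds with $B_P=1$. For the causal mask with uniform $\pi$, it holds with $B_P=2$ by Hardy's inequality.

\begin{theorem}[Multilayer stability]\label{thm:multi}
Let $\wt G$ be a $(B,\varepsilon)$-attention sparsifier for $\pi$. For every network satisfying (A1)--(A3) and every input,
\[
\|Z-\wt Z\|_\pi\le C_{\mathrm{rep}}\,\varepsilon,\qquad
C_{\mathrm{rep}}=\Lambda\sum_{j=0}^{K-1}\beta^j,\qquad
\beta=\Lambda+\Lambda^2(2+3e^{2B}B_P).
\]
\end{theorem}

\begin{corollary}[Gram matrices and class means]\label{cor:gram}
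In the setting of Theorem~\ref{thm:multi},
\[
\Bigl(\sum_{u,v}\pi_u\pi_v\bigl(\ip{Z_u}{Z_v}-\ip{\wt Z_u}{\wt Z_v}\bigr)^2\Bigr)^{1/2}
\le\bigl(\|Z\|_\pi+\|\wt Z\|_\pi\bigr)C_{\mathrm{rep}}\,\varepsilon,
\]
and the $\pi$-weighted mean embedding of any nonempty class $S\subseteq V$ moves by at most $C_{\mathrm{rep}}\,\varepsilon/\sqrt{\pi(S)}$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:multi}.

\subsection{Training Dynamics}

Let the maps depend on parameters $\theta$ in an open set $\Theta$, with (A1)--(A3) holding throughout $\Theta$. Let $J(\theta)=\sum_u\pi_u\ell_u(Z_u)$, and define $\wt J$ from $\wt Z$. We add one assumption.

\smallskip\noindent\textbf{(A4) Smooth dot-product attention.} $\mathsf S_j(h,h')=\ip{\mathsf Q_j(h)}{\mathsf K_j(h')}$ with $\|\mathsf Q_j(h)\|,\|\mathsf K_j(h')\|\le\sqrt B$. As functions of $\theta$ and their arguments jointly, $\mathsf Q_j,\mathsf K_j,\mathsf V_j,\mathsf U_j,\ell_u$ are differentiable and $\Lambda$-Lipschitz. Their derivatives are bounded by $\Lambda$ and $\Lambda$-Lipschitz in operator norm.

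\begin{theorem}[Training stability]\label{thm:train}
Let $\wt G$ be a $(B,\varepsilon)$-attention sparsifier for $\pi$. Under (A1)--(A4) there is $C_{\mathrm{tr}}$, depending only on $K,B,\Lambda,B_P$, such that for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:grad}
|J(\theta)-\wt J(\theta)|\le C_{\mathrm{tr}}\,\varepsilon,\qquad
\|\nabla J(\theta)-\nabla\wt J(\theta')\|\le C_{\mathrm{tr}}\bigl(\varepsilon+\|\theta-\theta'\|\bigr).
\end{equation}
Gradient descent on $J$ and $\wt J$, with step $\eta$ and a common starting point, satisfies $\|\theta_t-\wt\theta_t\|\le\varepsilon\bigl((1+\eta C_{\mathrm{tr}})^t-1\bigr)$ as long as the iterates remain in $\Theta$.
\end{theorem}

Inequality \eqref{eq:grad} also has a consequence that does not depend on training time. Suppose any procedure run on $\wt G$ returns a point of $\Theta$ that is within $\delta$ of optimal for $\wt J$. That point is within $\delta+2C_{\mathrm{tr}}\varepsilon$ of optimal for $J$. Approximate stationary points transfer in the same way. The proof is in Appendix~\ref{app:train}.

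\section{Conclusion}

A graph can be sparsified once, without seeing features or weights, so that all bounded attention networks are preserved. We found the number of edges this takes, up to absolute constants, in each setting of Table~\ref{tab:main}, and independent neighbor sampling is optimal in all three. The exponential dependence on the score bound comes from peaked attention. At a fixed peak, the dependence is quadratic.

\smallskip\noindent\textbf{Limitations:}
The results are theoretical, and we have not optimized constants or run experiments. Values are assumed bounded. For large $B$, the graphs in Theorem~\ref{thm:lower} have size at least doubly exponential in $B$. Optimality is proved for one layer, and the multilayer constants can grow exponentially with depth. We do not treat arbitrary learned message functions or scores that use free edge features.

\smallskip\noindent\textbf{Broader impact:}
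A bound on average error allows large error on a small group of nodes. Giving such a group more mass in $\pi$ protects it without increasing the bound on the number of edges.

\appendix
\section{Proofs}

\subsection{Auxiliary bounds}

We use freely that $\gamma$ is a norm and that setting rows or columns to zero does not increase it. A matrix that depends only on $u$, or only on $v$, has scale equal to its largest absolute entry.

\begin{lemma}[Matrices of bounded scale]\label{lem:scale}
Let $\gamma(s)\le b$ with $b>0$.
\begin{enumerate}
\item[(i)] There is a random pair $\sigma,\tau\in\{\pm1\}^n$ with $s_{uv}=2b\,\E[\sigma_u\tau_v]$ for all $u,v$.
\item[(ii)] The matrix $(e^{s_{uv}})$ has scale at most $e^b$.
\item[(iii)] We can write $s_{uv}=\ip{q_u}{k_v}$ with $\|q_u\|=\|k_v\|=\sqrt b$. Then
\[
z_{uv}:=\tfrac12\|q_u-k_v\|^2=b-s_{uv}\in[0,2b].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
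The dual form of Grothendieck's inequality says that every matrix of scale at most $1$ lies in $K_G\cdot\operatorname{conv}\{\sigma\tau^\top:\sigma,\tau\in\{\pm1\}^n\}$ \citep[see][]{ss05}, and $K_G<2$ \citep{krivine}. The convex hull contains $0$, so (i) follows. Now take a factorization of $s$ with all norms at most $\sqrt b$. The map $\Phi(q)=\bigoplus_{i\ge0}q^{\otimes i}/\sqrt{i!}$ satisfies $\ip{\Phi(q)}{\Phi(k)}=e^{\ip qk}$, which gives (ii). For (iii), pad the queries in one new coordinate and the keys in another.
\end{proof}

\begin{lemma}[Additive attention]\label{lem:gat}
Let $s_{uv}=a^\top\operatorname{LeakyReLU}(y_u+y'_v)$, with negative slope in $[0,1]$ and $\|y_u\|,\|y'_v\|\le\rho$. Then $\gamma(s)\le4\|a\|\rho$.
\end{lemma}

This is the GATv2 score, and the GAT score is its one-dimensional case.

\begin{proof}
The activation is a convex combination of $t\mapsto t$ and $t\mapsto|t|$. The linear part has scale at most $2\|a\|\rho$. Let $I(t)\in L^2(\R)$ be the indicator of the interval between $0$ and $t$. Then
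\[
|t+t'|=\|I(t)-I(-t')\|^2=|t|+|t'|-2\ip{I(t)}{I(-t')}.
\]
Apply this in each coordinate and sum with coefficients $a_i$. We have $\sum_i|a_i||y_{u,i}|\le\|a\|\rho$, and likewise for $y'_v$. The three terms therefore have scale at most $\|a\|\rho$, $\|a\|\rho$ and $2\|a\|\rho$.
\end{proof}

Let $\chi_{uv}$ be the indicator that arc $(u,v)$ is kept, and put
\[
\xi_{uv}=\chi_{uv}/p_{uv}-1,\qquad \omega_{uv}=\xi_{uv}^2+(1/p_{uv}-1).
\]
Thus $\xi_{uv}$ is centered and $\omega_{uv}=\xi_{uv}^2+\E\xi_{uv}^2$. Both vanish when $p_{uv}=1$. Checking the two values of $\chi_{uv}$ gives
\begin{equation}\label{eq:omega}
p_{uv}\omega_{uv}\le1+\chi_{uv}/p_{uv}.
\end{equation}

\begin{lemma}[Weighted union bound]\label{lem:union}
Let $(f^I)$ be a fixed countable family of real functions on arcs, and suppose $\sum_Ie^{-\ell(I)}\le1$. With probability at least $1-\delta$, every $I$ satisfies
\[
\sum_{(u,v)}\bigl(\xi_{uv}f^I_{uv}-\omega_{uv}(f^I_{uv})^2\bigr)\le\ell(I)+\ln(1/\delta).
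\]
\end{lemma}

\begin{proof}
The function $\ln(1+y+y^2/2)-y+y^2/2$ vanishes at $0$. Its derivative is $y(1+y/2+y^2/2)/(1+y+y^2/2)$, which has the sign of $y$. Hence $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. Every bounded centered variable $Y$ therefore satisfies
\[
\E\exp\bigl(Y-\tfrac12Y^2-\tfrac12\E Y^2\bigr)\le1.
\]
Apply this to the sum $Y$ of $\xi_{uv}f^I_{uv}$ over one sampling group. A group has at most two arcs, so $\frac12(Y^2+\E Y^2)$ is at most the sum of $\omega_{uv}(f^I_{uv})^2$ over the group. By independence, the exponential of the left side of the claim has mean at most $1$. Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:size}}\label{app:main}

Write $\Delta_u=\|A_u-\wt A_u\|\le2$. A \emph{rule} is a real function $\varphi$ on finite sequences of signs. A \emph{$\varphi$-sketch} is a random matrix
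\[
M_{uv}=\varphi(\sigma^1_u\tau^1_v,\dots,\sigma^N_u\tau^N_v),
\]
where $N\ge0$ and $\sigma^i,\tau^i\in\{\pm1\}^n$ have an arbitrary joint law. Its \emph{cost} is $\E N$. The rule will be fixed before sampling, while the law may depend on the head and on the sample. In the rest of this subsection, $\E$ refers only to this auxiliary randomness.

\begin{lemma}[From sketches to sparsifiers]\label{lem:transfer}
Fix a rule $\varphi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the sample has the following property. Let $(s,x)$ be a head, let $U\subseteq V$, and let $\Gamma_u>0$ for $u\in U$. Let $M$ be a $\varphi$-sketch of cost $\bar N$ such that
\[
\E M_{uv}=e^{s_{uv}},\qquad \E M_{uv}^2\le\Gamma_u\nu_ue^{s_{uv}}
\]
for all arcs with $u\in U$ and $p_{uv}<1$. Then
\[
\sum_{u\in U}\frac{D_u\Delta_u^2}{\Gamma_u}\le C\Bigl(n(1+\bar N)+\sum_{u\in U}\bigl|\ln(\nu_u^2\Gamma_u)\bigr|+\ln\frac1\delta\Bigr).
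\]
\end{lemma}

\begin{proof}
\emph{The family.} Let $I$ range over tuples $(N,\sigma^0,\tau^0,\dots,\sigma^N,\tau^N,\lambda)$, where $\lambda_u\in\{0\}\cup\{e^i:i\in\mathbb Z\}$ for each $u\in V$. Set
\[
f^I_{uv}=\sqrt{D_u}\,\lambda_uP_{uv}\,\sigma^0_u\tau^0_v\,\varphi(\sigma^1_u\tau^1_v,\dots,\sigma^N_u\tau^N_v),
\qquad
\ell(I)=2n(N+2)+\sum_{u:\lambda_u\ne0}|\ln\lambda_u|.
\]
This family does not depend on any head, and
\[
\sum_Ie^{-\ell(I)}=\sum_{N\ge0}(4/e^2)^{n(N+1)}\cdot\Bigl(e^{-2}\Bigl(1+\frac{e+1}{e-1}\Bigr)\Bigr)^n\le1.2\cdot0.43<1.
\]
Fix a sample for which the conclusion of Lemma~\ref{lem:union} holds.

\emph{A linear test for the error.} Let $R_u=\sum_v\chi_{uv}\alpha_{uv}/p_{uv}$ and $R_u^+=\max\{1,R_u\}$. Then
\[
\sum_v\xi_{uv}\alpha_{uv}=R_u-1,\qquad
\sum_v\xi_{uv}\alpha_{uv}(x_v-A_u)=R_u(\wt A_u-A_u),
\]
also when $R_u=0$. Choose $y_u$ with $\|y_u\|\le1$ and $\ip{y_u}{\wt A_u-A_u}=\Delta_u$, and put
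\[
g_{uv}=\ip{y_u}{x_v}-\ip{y_u}{A_u}+2\operatorname{sgn}(R_u-1).
\]
Since $\Delta_u\le2$,
\begin{equation}\label{eq:test}
\sum_v\xi_{uv}\alpha_{uv}g_{uv}=R_u\Delta_u+2|R_u-1|\ge R_u^+\Delta_u.
\end{equation}
Also $\gamma(g)\le4$. Lemma~\ref{lem:scale}(i) gives a random pair $(\sigma^0,\tau^0)$, which we take independent of the sketch, with $g_{uv}=8\,\E[\sigma^0_u\tau^0_v]$.

\emph{Averaging.} Let $\rho_u=\Delta_u\sqrt{D_u/\Gamma_u}$ and $U'=\{u\in U:\rho_u\ge1\}$. Set $\lambda_u=0$ outside $U'$. For $u\in U'$, choose $\lambda_u$ so that
\[
\vartheta_u:=\lambda_u\nu_u\sqrt{\Gamma_u}\in\bigl(\rho_u/(32e),\,\rho_u/32\bigr].
\]
Then $|\ln\lambda_u|\le5+\ln\rho_u+\frac12|\ln(\nu_u^2\Gamma_u)|$. Together with the signs of the sketch, these choices define a random index $I$.

Consider an arc with $u\in U'$ and $p_{uv}<1$. By \eqref{eq:budget}, $D_uP_{uv}\le p_{uv}$, so
\[
\E f^I_{uv}=\tfrac18\vartheta_u\sqrt{D_u/\Gamma_u}\,\alpha_{uv}g_{uv},\qquad
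\E(f^I_{uv})^2\le\vartheta_u^2D_uP_{uv}\alpha_{uv}\le\vartheta_u^2p_{uv}\alpha_{uv}.
\]
Arcs with $p_{uv}=1$ have $\xi_{uv}=\omega_{uv}=0$. Hence \eqref{eq:omega} and \eqref{eq:test} give
\[
\sum_v\bigl(\xi_{uv}\E f^I_{uv}-\omega_{uv}\E(f^I_{uv})^2\bigr)
\ge R_u^+\Bigl(\frac{\vartheta_u\rho_u}8-2\vartheta_u^2\Bigr)\ge\frac{\rho_u^2}{512e}.
\]
The inequality of Lemma~\ref{lem:union} holds for every $I$, so it holds on average. This yields
\[
\sum_{u\in U'}\Bigl(\frac{\rho_u^2}{512e}-\ln\rho_u\Bigr)\le2n(\bar N+2)+5n+\frac12\sum_{u\in U}|\ln(\nu_u^2\Gamma_u)|+\ln\frac1\delta.
\]
Finally, $\ln\rho\le\rho^2/(1024e)+C$, and the nodes of $U\setminus U'$ contribute at most $n$ to $\sum_u\rho_u^2$.
\end{proof}

We now construct three sketches. In each lemma, $b\ge1$ is an integer and $s$ is any matrix with $\gamma(s)\le b$.

\begin{lemma}[Poisson sketch]\label{lem:poisson}
There is a sketch of cost $4b^2$, with a rule depending only on $b$, such that $\E M_{uv}=e^{s_{uv}}$ and $\E M_{uv}^2=e^{2s_{uv}+1}$.
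\end{lemma}

\begin{proof}
Take independent copies $(\sigma^i,\tau^i)$ of the pair in Lemma~\ref{lem:scale}(i) and an independent $N\sim\operatorname{Poisson}(4b^2)$. Let
\[
M_{uv}=\prod_{i=1}^N\Bigl(1+\frac{\sigma^i_u\tau^i_v}{2b}\Bigr).
\]
Each factor has mean $1+s_{uv}/(4b^2)$ and second moment $1+(2s_{uv}+1)/(4b^2)$. Now use $\E y^N=e^{4b^2(y-1)}$.
\end{proof}

\begin{lemma}[Gated sketch]\label{lem:gate}
There is a sketch of cost at most $41b$, with a rule depending only on $b$, such that $\E M_{uv}=e^{s_{uv}}$ and $\E M_{uv}^2\le Ce^be^{s_{uv}}$.
\end{lemma}

\begin{proof}
Take $q,k,z$ from Lemma~\ref{lem:scale}(iii). We use three independent ingredients, and we drop the indices $u,v$ when computing moments.

\emph{An estimator for close pairs.} Let $r=\lceil\sqrt b\,\rceil$. By Lemma~\ref{lem:scale}(ii), the matrix $e^{-z_{uv}/r}=e^{-b/r}e^{s_{uv}/r}$ has scale at most $1$. Take $r^2$ independent sign pairs for it from Lemma~\ref{lem:scale}(i), and put
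\[
F_{uv}=\prod_{i=1}^r\Bigl(\frac2r\sum_{j=1}^r\sigma^{ij}_u\tau^{ij}_v\Bigr).
\]
Then $\E F=e^{-z}$ and $\E F^2\le(e^{-2z/r}+4/r)^r$. This bound is always at most $e^4$. If $z\le\sqrt b$, it is at most $e^{-2z}(1+4e^2/r)^r\le e^{30}e^{-2z}$.

\emph{A gate.} Draw $32b$ independent uniform hyperplanes through the origin. Each gives a sign pair, which records the sides on which the queries and keys lie. Let $T=7b^{3/4}$. Set $Q_{uv}=1$ if at most $T$ hyperplanes separate $q_u$ from $k_v$, and $Q_{uv}=0$ otherwise.

The angle $\psi$ between $q_u$ and $k_v$ satisfies $\sin(\psi/2)=\sqrt{z/(2b)}$. The number of separating hyperplanes is binomial with mean $\mu=32b\psi/\pi$. Since $2\sin(\psi/2)\le\psi\le\pi\sin(\psi/2)$,
\[
14\sqrt{zb}\le\mu\le23\sqrt{zb}.
\]
If $z\ge\sqrt b$, then $\mu\ge2T$, and $\mu\ge8z$ because $z\le2b$. The Chernoff bound gives $\Pr(Q=1)\le e^{-\mu/8}\le e^{-z}$. If $z\le\sqrt b/50$, then $\mu\le T/2$, and the Chernoff bound gives $\Pr(Q=0)\le e^{-T/6}\le e^{-\sqrt b/50}$. So for every $z$,
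\begin{equation}\label{eq:gate}
\E[F^2Q]\le e^{30}e^{-z},\qquad e^{-z}\Pr(Q=0)\le e^{-\sqrt b/50}.
\end{equation}

\emph{A correction.} Let $W\sim\operatorname{Bernoulli}(1/b)$ be one coin shared by all entries. When $W=1$, also draw the sketch $M'$ of Lemma~\ref{lem:poisson}. Define
\[
M=e^bFQ+bWM'(1-Q).
\]
Then $\E M=e^s\,\E Q+e^s\,\E(1-Q)=e^s$. Since $Q(1-Q)=0$, \eqref{eq:gate} gives
\[
\E M^2=e^{2b}\Bigl(\E[F^2Q]+b\,e^{1-2z}\Pr(Q=0)\Bigr)
\le e^{2b-z}\bigl(e^{30}+b\,e^{1-\sqrt b/50}\bigr)\le Ce^be^s.
\]
Record $W$ by one pair of constant sign vectors. Then list the pairs for $F$, the pairs for $Q$, and, if $W=1$, the pairs for $M'$. The entry $M_{uv}$ is a function of the resulting sign products, and this function depends only on $b$. The cost is $1+r^2+32b+4b\le41b$.
\end{proof}

\begin{lemma}[Recentered sketch]\label{lem:center}
Let $G$ be the complete graph, let $t\ge1$ be an integer, and let $U_t=\{u:t-1\le b+\ln\nu_u<t\}$. There is a sketch of cost at most $Ct^2$, with a rule depending only on $b$ and $t$, such that for all $u\in U_t$ and all $v$,
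\[
\E M_{uv}=e^{s_{uv}},\qquad\E M_{uv}^2\le Ct^2e^be^{s_{uv}}.
\]
\end{lemma}

\begin{proof}
Take $q,k,z$ from Lemma~\ref{lem:scale}(iii), and let $o=-\frac1n\sum_vk_v$. Jensen's inequality gives $\ln\nu_u\ge-\ip{q_u}o$. Since $\|o\|^2\le b$, every $u\in U_t$ satisfies
\[
\tfrac12\|q_u-o\|^2\le b-\ip{q_u}o\le t.
\]
For $j\ge1$, let $T_j=\{v:j-1\le\|k_v-o\|<j\}$. On $U_t\times T_j$ define
\[
s^j_{uv}=\tfrac12j^2-z_{uv}=\ip{q_u-o}{k_v-o}-\tfrac12\|q_u-o\|^2+\tfrac12\bigl(j^2-\|k_v-o\|^2\bigr),
\]
and set $s^j_{uv}=0$ elsewhere. Then $\gamma(s^j)\le j\sqrt{2t}+t+j\le4jt$.

Draw $j\ge1$ with probability $a_j\propto j^{-4}$. Let $M^j$ be the sketch of Lemma~\ref{lem:poisson} for $s^j$ with parameter $4jt$, and put
\[
M_{uv}=a_j^{-1}e^{b-j^2/2}\,\mathbf 1[v\in T_j]\,M^j_{uv}.
\]
Record $j$ in unary by $j$ constant sign pairs, and record the indicator of $T_j$ by one more pair. The rule then depends only on $b$ and $t$. The cost is $\sum_ja_j(j+1+64j^2t^2)\le Ct^2$.

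For $u\in U_t$ and $v\in T_j$, we have $\E M_{uv}=e^{b-z_{uv}}=e^{s_{uv}}$ and
\[
\E M_{uv}^2=a_j^{-1}e^{2s_{uv}+1}\le Cj^4e^{-z_{uv}}\,e^be^{s_{uv}}.
\]
The triangle inequality gives $j\le1+\sqrt{2z_{uv}}+\sqrt{2t}$, so $j^4e^{-z_{uv}}\le Ct^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Label the rules of Lemmas~\ref{lem:poisson}, \ref{lem:gate} and~\ref{lem:center} by $(b,-1)$, $(b,0)$ and $(b,t)$, respectively. Apply Lemma~\ref{lem:transfer} to the rule $(b,t)$ with $\delta=e^{-n}2^{-b-t-2}$, for all $b\ge1$ and $t\ge-1$. The failure probabilities sum to $e^{-n}$, and $\ln(1/\delta)\le n+b+t+2$. Fix a sample for which all the conclusions hold. Given a head, put $b=\lfloor B\rfloor+1$, and note that $|\ln\nu_u|\le b$.

For \eqref{eq:a}, use Lemma~\ref{lem:gate} with $U=V$ and $\Gamma_u=Ce^{2b}$. This is admissible because $\nu_u\ge e^{-b}$. The right side in Lemma~\ref{lem:transfer} is $O(nb)$.

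For \eqref{eq:b}, use Lemma~\ref{lem:poisson} with $U=V$ and $\Gamma_u=e\kappa_u$. Under either definition of $\kappa_u$, we have $1\le\kappa_u\le e^{2b}$, and $e^{s_{uv}}\le\kappa_u\nu_u$ on arcs with $p_{uv}<1$. The right side is $O(nb^2)$.

For \eqref{eq:c}, suppose first that $b>n$. A node with $D_u\ge n$ keeps all its arcs, so $D_u\Delta_u^2\le4n\le4e^{2B}$ for every $u$. Now let $b\le n$. Use Lemma~\ref{lem:center} with $U=U_t$ and $\Gamma_u=Ct^2e^{2b-t}$, which is admissible because $\nu_u\ge e^{t-1-b}$. Here $|\ln(\nu_u^2\Gamma_u)|=O(t)$, so the right side in Lemma~\ref{lem:transfer} is $O(nt^2)$. Thus
\[
\sum_{u\in U_t}D_u\Delta_u^2\le Cn\,t^4e^{2b-t}.
\]
The sets $U_t$ partition $V$, and summing over $t\ge1$ gives \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Take $D_u=n\pi_uD$, and give each group the least probability allowed by \eqref{eq:budget}. Group opposite arcs if $G$ is undirected. The expected number of kept groups is at most $\sum_uD_u=nD$, so at most $2nD$ are kept with probability at least $1/2$. Since $e^{-n}<1/2$, some such sample also satisfies Theorem~\ref{thm:main}. Finally, $\frac1n\sum_uD_u\Delta_u^2=D\|A-\wt A\|_\pi^2$. Choose $D$ according to \eqref{eq:a}, \eqref{eq:c} or \eqref{eq:b}.
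\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}[The rarest color]\label{lem:bins}
Let $\ln r\ge27$ and $h\ge r\ln r$, and put $\delta=\sqrt{r\ln r/(9h)}$. Among $h$ independent uniform colors from $[r]$, the least frequent color of $[r]$ has expected count at most $(1-\delta/2)h/r$.
\end{lemma}

\begin{proof}
We use the reverse Chernoff bound of \citet{ky}: if $p,\delta\in(0,1/2]$ and $\delta^2ph\ge3$, then $\Pr(\operatorname{Bin}(h,p)\le(1-\delta)ph)\ge e^{-9\delta^2ph}$. With $p=1/r$, each count is at most $(1-\delta)h/r$ with probability at least $1/r$. Multinomial counts are negatively associated \citep{jp}, so all of them exceed this level with probability at most $(1-1/r)^r\le1/2$. The least count never exceeds $h/r$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Small $B$.} Let $B\le30$, and take the complete graph with $n\ge4D$. Let $s=0$ and $x_v=(\zeta_v,1)/\sqrt2$, with independent uniform signs $\zeta_v$. At least half of the nodes keep at most $2D$ outgoing arcs. If such a node $u$ keeps none, its error is at least $1/\sqrt2$. Otherwise, with $\wt P_u$ its normalized sparse row,
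\[
\E\Delta_u^2=\tfrac12\bigl(\|\wt P_u\|^2-1/n\bigr)\ge\frac1{8D}.
\]
Some choice of signs therefore gives the claim.

\emph{The graph.} Let $B>30$. Put $r=\lfloor e^B\rfloor$ and $h=\lceil\max\{8D/r,\,r\ln r\}\rceil$, and take $\delta$ from Lemma~\ref{lem:bins}. Then
\begin{equation}\label{eq:delta}
\delta^2\ge\min\Bigl\{\frac1{18},\frac{r^2\ln r}{144D}\Bigr\}.
\end{equation}
Let $m$ be even and sufficiently large in terms of $r$ and $h$. Let $G$ be the $r$-th Cartesian power of $K_{m,m}$. Its nodes are the elements of $(\{\mathrm{left},\mathrm{right}\}\times[m])^r$. Two nodes are adjacent if they differ in exactly one coordinate and are on opposite sides in that coordinate.

Fix a sparsifier with at most $nD$ arcs. Some coordinate $i$ carries at most $nD/r$ of them. Call a node left or right according to coordinate $i$. The edges in direction $i$ form $n/(2m)$ disjoint copies of $K_{m,m}$. At least half of the copies contain at most $4mD/r\le mh/2$ retained arcs; call these copies good. In each good copy, choose a set $U$ of $m/2$ left nodes that each send at most $h$ retained arcs within the copy. Choose also a set $T$ of $m/2$ right nodes that each receive at most $h$ retained arcs within the copy.

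\emph{A random head.} Color the elements of $[m]$ independently and uniformly from $[r]$. A left node $u$ inherits the color $\mathrm{col}(u)$ of its $i$-th coordinate, so the left nodes of one copy have independent colors. For $v\in T$, list the colors of the nodes $u\in U$ for which $(u,v)$ is retained. Pad the list to length $h$ with fresh independent uniform colors. Let $\mathrm{col}(v)$ be the color of $[r]$ that is least frequent in the list, with ties broken uniformly and independently. With $e_1,\dots,e_r$ the standard basis, set
\begin{align*}
q_u&=\sqrt{\ln r}\,e_{\mathrm{col}(u)},&k_u&=-q_u,&x_u&=0&&\text{for left nodes }u,\\
q_v&=0,&k_v&=\sqrt{\ln r}\,e_{\mathrm{col}(v)},&x_v&=(e_{\mathrm{col}(v)},1)/\sqrt2&&\text{for $v$ in some set $T$},
\end{align*}
and let all other vectors be zero. The scale is at most $\ln r\le B$.

\emph{Dense attention.} Fix $u\in U$ in a good copy. Let $a$ be its total attention weight on the nodes of $T$ with color $\mathrm{col}(u)$, and let $a'$ be its weight on the rest of $T$. Define $\wt a,\wt a'$ in the same way on $\wt G$. Two coordinates of the output are $a/\sqrt2$ and $(a+a')/\sqrt2$, so
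\begin{equation}\label{eq:readout}
|a-\wt a|+|a'-\wt a'|\le4\Delta_u.
\end{equation}
The $(r-1)m$ neighbors of $u$ in other directions are left nodes of the same color, and they have $e^{s_{uv}}=1/r$. Its $m$ neighbors in direction $i$ have $e^{s_{uv}}=r$ if they lie in $T$ and match its color, and $e^{s_{uv}}=1$ otherwise. If $Y$ is the fraction of $T$ that matches, then
\[
(a,a')=\frac{(rY,\,1-Y)}{4-2/r+(r-1)Y}.
\]
Let $(a_0,a_0')$ be this pair at $Y=1/r$. Then $a_0\ge1/5$ and $a_0/a_0'=1/(1-1/r)\le2$.

For $v\in T$, the color $\mathrm{col}(v)$ is uniform by symmetry. It is independent of $\mathrm{col}(v')$ for all but at most $h^2$ nodes $v'\in T$, namely $v$ itself and those whose lists share a node of $U$ with its list. The fraction of $T$ with any given color thus has mean $1/r$ and variance at most $2h^2/m$. Summing over colors gives $\E|Y-1/r|\le rh\sqrt{2/m}$. The pair $(a,a')$ is Lipschitz in $Y$, with a constant depending only on $r$. So we can fix $m$, independently of the sparsifier, such that
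\begin{equation}\label{eq:dense}
\E\bigl(|a-a_0|+|a'-a_0'|\bigr)\le\delta/40.
\end{equation}

\emph{Sparse attention.} We claim that
\begin{equation}\label{eq:sparse}
\E\bigl(|\wt a-a_0|+|\wt a'-a_0'|\bigr)\ge\delta/20.
\end{equation}
If $u$ keeps no arc into $T$, then $\wt a=0$ and this is clear. Otherwise, let $\wt Y$ be the $\wt w$-weighted fraction of its arcs into $T$ that end at a matching node. The $h$ entries of each list are exchangeable. By Lemma~\ref{lem:bins}, each of these arcs therefore matches with probability at most $(1-\delta/2)/r$. So $\zeta:=1-r\wt Y\le1$ has mean at least $\delta/2$. When $\zeta>0$,
\[
\wt a=\frac{r\wt Y}{1-\wt Y}\,\wt a'\le(1-\zeta)\frac{a_0}{a_0'}\,\wt a',
\qquad\text{and hence}\qquad
a_0-\wt a\ge\zeta a_0-2|\wt a'-a_0'|.
\]
It follows that $|\wt a-a_0|+|\wt a'-a_0'|\ge\zeta/10$. This is trivially true when $\zeta\le0$, so \eqref{eq:sparse} holds.

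By \eqref{eq:readout}--\eqref{eq:sparse}, $\E\Delta_u\ge\delta/160$. The sets $U$ contain at least $n/8$ nodes in total. Some outcome therefore has $\|A-\wt A\|_\pi\ge\frac1n\sum_u\Delta_u\ge\delta/1280$, and \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mask}}\label{app:mask}

We construct two input distributions that look the same to each node but have different attention outputs.

\begin{proof}
Put
\[
\kappa_0=\kappa/2,\quad a=\tfrac12\ln2,\quad B'=B-\tfrac12\ln\kappa,\quad r=\lfloor(1+B')^2\rfloor,\quad
\delta=\min\Bigl\{1,\sqrt{\frac{r\kappa}{16D}}\Bigr\}.
\]
Let $T$ consist of the $r\lfloor n/(r\kappa_0)\rfloor$ nodes that lie in the fewest sets $S_u$. Then $n/\kappa\le|T|\le2n/\kappa$ and $\sum_u|S_u\cap T|\le D|T|$. So at least half of the nodes satisfy $|S_u\cap T|\le4D/\kappa$; call them good. Split $T$ into equal parts $T_1,\dots,T_r$.

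\emph{Queries and keys.} Let $\lambda=\sqrt{\frac12\ln\kappa_0}$. Given sign vectors $\sigma_u\in\{\pm1\}^r$, set
\[
q_u=(\lambda,\sqrt a\,r^{-1/4}\sigma_u),\qquad
k_v=(\lambda,\sqrt a\,r^{1/4}e_i)\ \ (v\in T_i),\qquad
k_v=(-\lambda,0)\ \ (v\notin T).
\]
All squared norms are at most $\frac12\ln\kappa-a+a(1+B')\le B$. Up to a common factor, $e^{s_{uv}}$ equals $\kappa_0e^{a\sigma_{u,i}}$ on $T_i$ and $1$ outside $T$. Let $W(\sigma_u)$ be the sum of these $n$ weights. Since $e^a=\sqrt2$, we have $n/\sqrt2\le W(\sigma_u)\le4\kappa_0|T|$. The peak is therefore at most $n\kappa_0\sqrt2/W(\sigma_u)\le\kappa$.

The values will vanish outside $T$. Put $g(\sigma)=W(\sigma)/(\kappa_0|T|)\le4$. Then
\begin{equation}\label{eq:gA}
g(\sigma_u)A_u=\frac1{|T|}\sum_{i=1}^r\sum_{v\in T_i}(\cosh a+\sigma_{u,i}\sinh a)\,x_v.
\end{equation}

\emph{Two distributions.} Draw $y\in\{\pm1\}^r$ uniformly. Given $y$, draw independent signs $x_v$, with mean $\delta y_i$ for $v\in T_i$. Under the first distribution, set $\sigma_u=y$ for all $u$. Under the second, draw each $\sigma_u$ with fresh randomness from the conditional law of $y$ given $(x_v)_{v\in S_u}$. For each $u$, the pair $(\sigma_u,(x_v)_{v\in S_u})$ has the same law in both cases. The keys are deterministic, so
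\begin{equation}\label{eq:same}
\E_1[g(\sigma_u)\widehat A_u]=\E_2[g(\sigma_u)\widehat A_u].
\end{equation}

Fix a good node $u$. By \eqref{eq:gA}, $\E_1[g(\sigma_u)A_u]=\delta\sinh a$. For the second distribution, let $m_i=\E[y_i\mid(x_v)_{v\in S_u}]$ and $N_i=|S_u\cap T_i|$. The mutual information between $y_i$ and $(x_v)_{v\in S_u}$ is at least $\E m_i^2/2$ by Pinsker's inequality. It is at most $N_i$ times the relative entropy of a sign with mean $\delta$ from a uniform sign, hence at most $N_i\delta^2$. Thus
\[
\frac1r\sum_i\E m_i^2\le\frac{2\delta^2}r\cdot\frac{4D}\kappa\le\frac12.
\]
For $v\in T_i\setminus S_u$ we have $\E_2[\sigma_{u,i}x_v]=\delta\,\E m_i^2$. For $v\in T_i\cap S_u$ we have $\E_2[\sigma_{u,i}x_v]=\delta$, and such nodes form a fraction at most $4D/n\le1/4$ of $T$. So \eqref{eq:gA} gives $\E_2[g(\sigma_u)A_u]\le\frac34\delta\sinh a$.

Combining these two expectations with \eqref{eq:same} and $g\le4$, we get
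\[
\E_1|A_u-\widehat A_u|+\E_2|A_u-\widehat A_u|\ge\frac{\delta\sinh a}{16}.
\]
Sum over the good nodes. Some input has $\frac1n\sum_u|A_u-\widehat A_u|\ge(\delta\sinh a)/64$. Since $r\ge(1+B')^2/2$, the theorem follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectral}}\label{app:spectral}

\begin{proof}
Testing \eqref{eq:spectral} on coordinate vectors gives $|\wt d_u-d_u|\le\varepsilon d_u$. Also $L\preceq2\operatorname{diag}(d)$. The symmetric matrix $\wt w-w=\operatorname{diag}(\wt d-d)-(\wt L-L)$ therefore lies between $\pm3\varepsilon\operatorname{diag}(d)$. So $E=\operatorname{diag}(d)^{-1}(\wt w-w)$ satisfies $\|EY\|_\pi\le3\varepsilon\|Y\|_\pi$. By summing over coordinates, this also holds for vector-valued $Y$.

By Lemma~\ref{lem:scale}(ii), $e^{s_{uv}}=\ip{\Phi_u}{\Psi_v}$ with $\|\Phi_u\|\le e^B$ and $\|\Psi_v\|\le1$. Let $R_u=\sum_v\alpha_{uv}\wt w_{uv}/w_{uv}$. Then
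\[
R_u\wt A_u-A_u=\frac1{\nu_u}\Bigl(\sum_vE_{uv}\,x_v\Psi_v^\top\Bigr)\Phi_u.
\]
Since $\nu_u\ge e^{-B}$, this family has $\pi$-norm at most $3e^{2B}\varepsilon$. Taking all values equal to $1$ gives the same bound for $R_u-1$. The first claim follows from $\wt A_u-A_u=(R_u\wt A_u-A_u)+(1-R_u)\wt A_u$.

For the converse, take four nodes with $w_{12}=w_{34}=1$, and weight $e^{-2B}$ on the four edges between $\{1,2\}$ and $\{3,4\}$. Let $t=\min\{1,e^{2B}\varepsilon\}$. Obtain $\wt w$ by multiplying $w_{13},w_{24}$ by $1+t$ and $w_{14},w_{23}$ by $1-t$. For every $f\in\R^4$,
\[
|f^\top(\wt L-L)f|=2te^{-2B}|f_1-f_2|\,|f_3-f_4|\le\varepsilon f^\top Lf.
\]
Let $s_{uv}=-B$ within each pair and $s_{uv}=B$ across the pairs. This matrix has rank one and scale $B$. With values $(1,-1,1,-1)$, every node has error $2t/3$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:multi} and Corollary~\ref{cor:gram}}\label{app:multi}

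\begin{lemma}[One layer with perturbed inputs]\label{lem:step}
Assume (A3), and let $\wt G$ be a $(B,\varepsilon)$-attention sparsifier for $\pi$. Let $(s,x)$ and $(s',x')$ be heads of scale at most $B$ with $|s_{uv}-s'_{uv}|\le h_u+h_v$ and $\|x_v-x'_v\|\le h_v$. Then
\[
\|A(s,x)-\wt A(s',x')\|_\pi\le\varepsilon+(2+3e^{2B}B_P)\|h\|_\pi.
\]
\end{lemma}

\begin{proof}
By definition, $\|A(s',x')-\wt A(s',x')\|_\pi\le\varepsilon$. Now move linearly from $(s,x)$ to $(s',x')$ on $G$. Along the way $\alpha_{uv}\le e^{2B}P_{uv}$, and
\begin{equation}\label{eq:derivative}
\dot A_u=\sum_v\alpha_{uv}\bigl(\dot x_v+\dot s_{uv}(x_v-A_u)\bigr).
\end{equation}
Thus $\|\dot A_u\|\le2h_u+3e^{2B}(Ph)_u$. Integrate and use (A3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $E_j=\|H^{(j)}-\wt H^{(j)}\|_\pi$, so that $E_0=0$. Apply Lemma~\ref{lem:step} with $h_u=\Lambda\|H^{(j)}_u-\wt H^{(j)}_u\|$. By (A2),
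\[
E_{j+1}\le\Lambda E_j+\Lambda\bigl(\varepsilon+(2+3e^{2B}B_P)\Lambda E_j\bigr)=\Lambda\varepsilon+\beta E_j.
\]
Iterating gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gram}]
We have $|\ip{Z_u}{Z_v}-\ip{\wt Z_u}{\wt Z_v}|\le\|Z_u\|\|Z_v-\wt Z_v\|+\|Z_u-\wt Z_u\|\|\wt Z_v\|$. Take $L^2(\pi\otimes\pi)$ norms and apply Theorem~\ref{thm:multi}. For the class mean, Cauchy--Schwarz gives $\sum_{u\in S}\pi_u\|Z_u-\wt Z_u\|\le\sqrt{\pi(S)}\,\|Z-\wt Z\|_\pi$. Divide by $\pi(S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

\begin{proof}
The bound on $J-\wt J$ follows from Theorem~\ref{thm:multi}. For the gradients, fix a unit direction in parameter space, and let a dot denote the derivative in that direction. Plain symbols refer to $(\theta,G)$ and tildes to $(\theta',\wt G)$. Implied constants depend only on $K,B,\Lambda,B_P$.

Call a node-indexed quantity $Y$ \emph{close} if $\|Y-\wt Y\|_\pi=O(\varepsilon+\|\theta-\theta'\|)$. Call it \emph{controlled} if, in addition, $\|Y_u\|,\|\wt Y_u\|=O(1)$ for all $u$. Sums of controlled quantities are controlled. So are their nodewise inner, outer and matrix--vector products.

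We prove by induction that $H^{(j)}$ is close and $\dot H^{(j)}$ is controlled. This is clear for $j=0$. Assume it for $j$. By (A1), (A4) and the chain rule, the queries, keys and values $q,k,x$ of layer $j$ are controlled, and so are $\dot q,\dot k,\dot x$.

Write $A[Y]$ for the attention output with the scores of layer $j$ and values $Y$, where matrix values carry the Frobenius norm. If $Y$ is controlled, then $A[Y]$ is controlled. Its rows are bounded because they are averages or zero. It is close by Lemma~\ref{lem:step}, applied after rescaling $Y$ into the unit ball, with
\[
h_u=O\bigl(\|H^{(j)}_u-\wt H^{(j)}_u\|+\|Y_u-\wt Y_u\|+\|\theta-\theta'\|\bigr).
\]
Substituting $\dot s_{uv}=\ip{\dot q_u}{k_v}+\ip{q_u}{\dot k_v}$ in \eqref{eq:derivative} gives, on either graph,
\[
\dot A_u=A_u[\dot x]+A_u[xk^\top]\dot q_u+A_u[x\dot k^\top]q_u
-\bigl(\ip{A_u[k]}{\dot q_u}+\ip{A_u[\dot k]}{q_u}\bigr)A_u[x].
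\]
Both sides vanish at a node with no outgoing arcs. Hence $A[x]$ and $\dot A$ are controlled, and (A4) for $\mathsf U_j$ completes the induction.

Finally, $\dot J=\sum_u\pi_u\ip{\nabla\ell_u(Z_u)}{\dot Z_u}$, and both factors are controlled. The directional derivatives of $J$ at $\theta$ and of $\wt J$ at $\theta'$ thus differ by $O(\varepsilon+\|\theta-\theta'\|)$. Taking the supremum over unit directions proves \eqref{eq:grad}. For gradient descent, \eqref{eq:grad} gives
\[
\|\theta_{t+1}-\wt\theta_{t+1}\|+\varepsilon\le(1+\eta C_{\mathrm{tr}})\bigl(\|\theta_t-\wt\theta_t\|+\varepsilon\bigr),
\]
and the last claim follows by induction on $t$.
\end{proof}

\end{document}
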